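# Mutation Rates in Changing Landscapes: A Concavity Law and Its Converse

Claude

*Autonomous unpublished manuscript*

***Abstract*— A population tracks the minimum of a time-dependent function on a finite set. Mutation is reversible, selection is linear in the objective function, and there is no crossover. Consider an infinite population started from the equilibrium of mutation, with mutation rate $\mu$ and tracking error $R$. For every landscape and every horizon, $\mu R$ is a concave function of $\mu^2$. Missing an optimal rate by a factor $r$ therefore multiplies the error by at most $(r+1/r)/2$. The long-run error is then classified as a function of $\mu$, the selection intensity $\sigma$, and the speed $\omega$ of the landscape. Up to limits, the functions that occur are exactly the lower envelopes of the functions $A\omega^2/\mu+B\mu+C\sigma$ with $A,B,C\ge0$. As a consequence, a population carrying $m$ rates in geometric progression of ratio two comes within 6.1% of every rate schedule in that range with $k$ changes at integer times, up to an additive $O((k+1)\ln(mt))$ at horizon $t$. On a connected graph with a bounded landscape, the mean error of $n$ individuals exceeds the infinite-population error by $O((1+t)/n)$.**

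***Index Terms*— Evolutionary strategy, genetic load, Markov chains, mutation rate, self-adaptation, time-dependent optimization.**

## I. Introduction

The parameters of an evolutionary strategy must be chosen before much is known about the function to minimize. François [8] introduced the mutation-or-selection strategy MOSES in order to make this choice independent of the function. His theory concerns a fixed function and vanishing mutation probabilities. His experiments go further. They show that performance is best at an intermediate range of mutation, and that a labeled population can follow a moving minimum. He left both observations without a theory and asked for a nonasymptotic analysis.

Behind these observations lies a general question: *how can the performance of a population depend on its mutation rate when the landscape changes?* For an infinite population on a fixed landscape, the long-run error increases with the rate [13]. On a changing landscape this principle fails. A population that mutates too little lags behind the minimum, and one that mutates too much is dispersed. This compromise has been computed for many particular landscapes. I know of no general result on the shape of the error as a function of the rate.

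This paper answers the question for infinite populations with reversible mutation, linear selection, and no crossover. The landscape is an arbitrary piecewise continuous function of time.

- The error splits into nonnegative parts, which control the effect of any rescaling of the mutation rates, edge by edge and instant by instant (Theorem 4.1).
- At every horizon, this gives a concavity law and a sharp bound on the cost of a wrong rate (Theorem 4.2).
- The resulting constraints on the long-run error are the only ones. Every function that satisfies them is a limit of errors of periodic problems on bit strings (Theorem 4.3).
- A labeled population, configured without knowledge of the landscape, nearly matches every schedule of rates that lies in a prescribed range and changes rarely (Theorem 4.4).

Theorem 4.5 transfers the estimates to large finite populations. The selection step of MOSES itself, which copies the best individual, is not linear and is not covered.

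Section II reviews earlier work and presents the algorithm. Section III fixes the hypotheses. Section IV states the results, and Section V gives examples. The proofs are in the Appendix.

## II. State of the Art and Presentation of the Algorithm

### A. Static and Changing Landscapes

The long-run gap between the mean of a population and the optimum is called the *load*. On a static landscape, the load is a nondecreasing and concave function of the mutation rate. This is Karlin's reduction principle [13], in the form given by Altenberg [1].

For changing landscapes, the idea of balancing two loads goes back to Kimura [15]. Optimal rates have been computed for oscillating loci [12] and for moving sharp peaks [19], [20]. Moving quadratic optima are treated in [3] and [21], and moving favorable intervals in [2]. These last two kinds of model exhibit a *mutation load*, which increases with the rate, and a *lag load*, which is proportional to the squared speed divided by the rate. Runtime analyses likewise treat specified classes of moving optima [6].

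General results exist for periodic environments. The load need not be monotone in the rate [11]. It is monotone in the frequency of the environment, both for diffusions [17] and for symmetric graphs [18]. Level sets in the plane of rate and frequency are studied in [14] and [16]. Theorem 4.3 contains the monotonicity of [18] and determines, up to limits, the whole class of load functions.

The proof borrows several ideas. Variational principles based on the distribution of ancestors are developed for static landscapes in [10]. For diffusions without selection, the fluid-dynamic formula for the entropic transport cost separates a kinetic term from a Fisher information, and the two scale in opposite ways with time [4]. The hyperbolic functions that replace these terms for jump processes appear in [23], and quadratic bounds in terms of entropy production appear in [24]. Sağlam [22] used conditioned paths to prove a near log-convexity in time for the powers of a fixed symmetric nonnegative matrix. The label switching of Theorem 4.4 is the fixed-share device of [9]. Theorem 4.5 adapts a standard argument for particle systems [7].

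### B. Presentation of the Algorithm

Let $f_s$ be the function to minimize at time $s$ on a finite set $E$. The algorithm runs in continuous time with $n$ individuals $x_1,\dots,x_n$.

1) Sample the individuals independently from the equilibrium distribution of mutation.
2) Apply the following events, which are driven by independent clocks.
   - *Mutation.* Each individual performs a random walk on the mutation graph.
   - *Selection.* For each ordered pair $(i,j)$, individual $i$ is replaced by a copy of individual $j$ at rate $\sigma\,(f_s(x_i)-f_s(x_j))^+/n$.

As in MOSES, each event is either a mutation or a replacement by a better individual. Only differences of the objective function are used.

In the *labeled* version, each individual also carries a label that specifies its mutation rates. Labels are initially independent and uniform, and selection copies them. At each positive integer time, every individual independently redraws its label uniformly with probability $\gamma$.

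## III. Mathematical Description

### A. Formal Description and Hypotheses

Let $\pi$ be a positive probability on $E$, and write $\langle\varphi,\psi\rangle=\sum_x\pi(x)\varphi(x)\psi(x)$. An *environment* on $[0,t]$ is a pair $(c,V)$ of bounded, piecewise continuous functions of time with the following properties.

a) The weights $c_s(x,y)\ge0$, $x\ne y$, are symmetric. A mutation from $x$ to $y$ occurs at rate $c_s(x,y)/\pi(x)$.

b) The penalties $V_s(x)$ are nonnegative. For the algorithm above,
$$V_s(x)=\sigma\Big(f_s(x)-\min_E f_s\Big).$$

Condition a) says that mutation is reversible with respect to $\pi$. It holds for the random walk on any undirected graph. The graph may vary in time as long as $\pi$ does not. The mutation generator
$$L_s\varphi(x)=\frac1{\pi(x)}\sum_y c_s(x,y)\big(\varphi(y)-\varphi(x)\big)$$
is self-adjoint for $\langle\cdot,\cdot\rangle$.

Let $m_s$ be the empirical distribution of the population. The *tracking error* is
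$$R^{(n)}=\int_0^t m_s(V_s)\,ds. \tag{1}$$
The infinite population is the solution of the Crow–Kimura equation [5]
$$\frac{d}{ds}p_s(\varphi)=p_s(L_s\varphi)-p_s(V_s\varphi)+p_s(V_s)\,p_s(\varphi),\qquad p_0=\pi. \tag{2}$$
Its tracking error is $R=R(c,V)=\int_0^t p_s(V_s)\,ds$.

### B. Basic Markov Chain Properties

Define positive functions $\alpha_s$ and $\beta_s$ by
$$\dot\alpha_s=(L_s-V_s)\alpha_s,\quad\alpha_0=1,\qquad\qquad\dot\beta_s=-(L_s-V_s)\beta_s,\quad\beta_t=1. \tag{3}$$
The number $Z=\langle\alpha_s,\beta_s\rangle$ does not depend on $s$. Equation (2) is solved by $p_s=\pi\alpha_s/\langle\alpha_s,1\rangle$, and the derivative of $\ln\langle\alpha_s,1\rangle$ is $-p_s(V_s)$. Together with the Feynman–Kac formula, this gives
$$R=-\ln Z=-\ln \mathrm E\exp\Big(-\int_0^tV_s(X_s)\,ds\Big), \tag{4}$$
where $X$ is a single mutating individual started from $\pi$. The last expression also gives the error of an infinite labeled population, with $X$ carrying a label.

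*Note:* One may let $c_s$ and $V_s$ vanish alternately. This yields the infinite-population genetic algorithm with proportional selection and no crossover. Bitwise mutation with probability $(1-e^{-2\mu})/2$ corresponds to the rate $\mu$. The error $R$ is then the sum over generations of the logarithm of the ratio of best to mean fitness. Theorems 4.1 and 4.2 apply to this algorithm too.

## IV. Tracking the Minimum

### A. Ancestral Indexes

Choose an individual at time $t$ and follow its line of descent backward. Its ancestor at time $s$ has the density
$$\rho_s=\alpha_s\beta_s/Z$$
with respect to $\pi$. Omitting the index $s$, set
$$g(x,y)=c(x,y)\sqrt{\rho(x)\rho(y)},\qquad\theta(x,y)=\frac12\ln\frac{\alpha(x)\beta(y)}{\alpha(y)\beta(x)}.$$
The function $g$ is symmetric and $\theta$ is antisymmetric. The flux of ancestors from $x$ to $y$ is $ge^{\theta}=c(x,y)\alpha(x)\beta(y)/Z$.

Two indexes are attached to each edge and each instant. The *lag load* is
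$$a(x,y)=\tfrac12\,g\,\theta\sinh\theta. \tag{5}$$
Its sum over ordered pairs is one quarter of the entropy production of the ancestral line. The *mutation load* is
$$b(x,y)=\tfrac12\,c(x,y)\Big(\sqrt{\rho(x)}-\sqrt{\rho(y)}\Big)^2+g\,\big(\tfrac12\theta\sinh\theta-\cosh\theta+1\big). \tag{6}$$
There is also a boundary term
$$H=\tfrac12\langle\rho_0,\ln\rho_0\rangle+\tfrac12\langle\rho_t,\ln\rho_t\rangle,\qquad0\le H\le\ln(1/\min\pi). \tag{7}$$

### B. Main Results

*Theorem 4.1:* Let $(c,V)$ be an environment. The indexes $a$ and $b$ are nonnegative. Let $(rc,V')$ be another environment, obtained with positive symmetric multipliers $r_s(x,y)$. Then
$$R(rc,V')\le H+\int_0^t\Big[\langle\rho_s,V'_s\rangle+\sum_{x\ne y}\Big(\frac{a_s(x,y)}{r_s(x,y)}+b_s(x,y)\,r_s(x,y)\Big)\Big]ds. \tag{8}$$
Equality holds when $r=1$ and $V'=V$.

*Note:* Suppose that a group of edges may be rescaled freely during some period. At an optimal choice, the lag load and the mutation load of that group are equal. This is a general form of the balance observed in particular models.

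The next result concerns a single rate. Write $R(\mu)=R(\mu c,V)$.

*Theorem 4.2:* For every environment and every horizon, $\mu R(\mu)$ is a concave function of $\mu^2$. If $R(\mu)>0$, the elasticity $\varepsilon=\mu R'(\mu)/R(\mu)$ lies in $(-1,1)$, and for all $r>0$
$$R(r\mu)\le R(\mu)\Big(\frac{1+\varepsilon}2\,r+\frac{1-\varepsilon}{2r}\Big). \tag{9}$$
In particular, if $\mu_*>0$ is a local minimizer of $R$, then
$$R(r\mu_*)\le\tfrac12\,(r+1/r)\,R(\mu_*). \tag{10}$$

*Note:* A rate that is twice or half an optimal one costs at most 25%, whatever the size of $E$. Inequality (9) also gives a tuning rule. Multiplying $\mu$ by $\sqrt{(1-\varepsilon)/(1+\varepsilon)}$ multiplies the error on the same landscape by at most $\sqrt{1-\varepsilon^2}$.

Consider now the long run. Fix a mutation graph and divide its edges into $d$ *types*, for instance according to the length of the move. The weights of type $j$ are multiplied by a rate $\mu_j$. Fix a bounded, piecewise continuous landscape $(f_u)_{u\ge0}$, and play it at speed $\omega$, so that $V_s=\sigma(f_{\omega s}-\min f_{\omega s})$. The *load function* of the problem is
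$$\Lambda(\mu_1,\dots,\mu_d,\sigma,\omega)=\liminf_{t\to\infty}R/t,$$
defined on $(0,\infty)^{d+2}$. Call *elementary* any function
$$C\sigma+\sum_{j=1}^d\Big(A_j\frac{\omega^2}{\mu_j}+B_j\mu_j\Big),\qquad A_j,B_j,C\ge0. \tag{11}$$
Call *envelope* the pointwise infimum of any nonempty family of elementary functions.

*Theorem 4.3:*

i) Every load function is an envelope. So is every finite pointwise limit of load functions.

ii) Every envelope is a locally uniform limit of load functions. The approximating problems can be taken on hypercubes, with one-bit mutations of equal weight, types given by $d$ blocks of bits, and periodic landscapes that depend only on the number of ones in each block.

iii) For $d=1$, a function $\Lambda\ge0$ is an envelope if and only if $\mu\Lambda$ is a concave function of $(\omega^2,\mu^2,\mu\sigma)$ that is positively homogeneous of degree one in these variables.

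*Note:* The elementary functions are the loads of a favorable box that moves at constant speed under diffusive mutation. Thus every changing landscape responds to its parameters like the best member of a family of moving boxes. In ii), the dimension, the common edge weight, the period, and the range of the landscape all depend on the required accuracy.

The next theorem gives a parameterization that does not depend on the landscape. Fix $0<\mu_-<\mu_+$ and an integer $m\ge2$, and put $h=\ln(\mu_+/\mu_-)/(m-1)$. Use the set of labels
$$\Gamma=\{\mu_-,\ \mu_-e^{h},\ \dots,\ \mu_+\}^d.$$
A *schedule* is a function $\nu$ from $[0,t]$ to $[\mu_-,\mu_+]^d$ that changes only at integer times. Let $R[\nu]$ be the error under the rates $\nu$, and let $R^\Gamma$ be the error of the infinite labeled population.

*Theorem 4.4:* Let $t$ be an integer and $0<\gamma<1$. For every landscape and every schedule $\nu$ with at most $k$ changes,
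$$R^\Gamma\le\cosh(h/2)\,R[\nu]+(k+1)\,d\ln m+k\ln\frac1\gamma+t\ln\frac1{1-\gamma}. \tag{12}$$

*Note:* For $h=\ln2$, the factor is $3/(2\sqrt2)<1.061$. For $\gamma=1/(t+1)$, the last two terms total at most $k\ln(t+1)+1$. The loss due to the coarse grid is a fraction of the error of the competitor. It does not depend on the number of mutations, which may be far larger.

*Theorem 4.5:* Consider the algorithm with $n\ge1$ individuals, either under a schedule or with labels and $\gamma>0$. Let $R$ be the corresponding infinite-population error. Then
$$-\ln\mathrm E\,e^{-R^{(n)}}=R,\qquad\text{and hence}\qquad\mathrm E\,R^{(n)}\ge R. \tag{13}$$
If the graph is connected and $V\le\Delta$, then
$$\mathrm E\,R^{(n)}\le R+C_0(1+t)/n, \tag{14}$$
where $C_0$ depends only on the weighted graph, $\pi$, $\Delta$, $\mu_\pm$, and, in the labeled case, $\Gamma$ and $\gamma$.

*Note:* By (13), the concavity law holds exactly, for every $n$, for the exponential mean of the error. Under the hypotheses of (14), inequality (12) holds for the mean error of $n$ labeled individuals with the extra term $C_0(1+t)/n$. The competitor may then have any population size. The constant $C_0$ given by the proof can be exponentially large in the length of the strings.

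## V. Examples

Throughout this section, $d=1$.

### A. Optimal Rates

Take $\sigma=\omega=1$. By Theorem 4.3, the curve $\mu+1/\mu$ is a limit of loads. It gives equality in (10), so the factor in (10) cannot be lowered.

The same curve, centered between two consecutive grid points, shows that $\cosh(h/2)$ is the exact worst-case price of restricting a constant rate to the grid.

Given rates $\nu_1<\dots<\nu_k$, the function
$$\min_i\big(\mu/\nu_i+\nu_i/\mu\big)$$
is also a limit of loads, and it has a strict local minimum at each $\nu_i$. A periodic problem on bit strings can therefore have any number of locally optimal rates, arbitrarily close to prescribed values. A rule that only makes small improving changes to the rate may stop at any of them. The labeled population avoids this difficulty.

### B. Critical Speed

By Theorem 4.3, the load is a concave and nondecreasing function of $\omega^2$. Fix $\sigma$ and a tolerance $\chi>0$. Let $\omega_c(\mu)$ be the supremum of the speeds at which $\Lambda<\chi$, or zero if there are none. The region $\Lambda<\chi$ is a union of regions
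$$A\omega^2+B\mu^2<(\chi-C\sigma)\mu,$$
which are half-ellipses, possibly degenerate. Hence
$$\frac{\omega_c(\mu)^2}{\mu}=\sup\frac{(\chi-C\sigma-B\mu)^+}{A},$$
where the supremum runs over the family defining the envelope and $0/0=0$. This function, with values in $[0,\infty]$, is convex and nonincreasing in $\mu$. In particular, doubling the mutation rate never multiplies the critical speed by more than $\sqrt2$. The same description applies to the regions of dispersal-induced growth in [14].

### C. Role of Symmetry

In [8], symmetry of the mutation graph is a notational convenience. Here it is essential.

Take a cycle with $2w$ vertices, on which an individual only moves forward, at rate $\mu$. Let $V_s=0$ on $\{\lfloor s\rfloor,\dots,\lfloor s\rfloor+w\}$ and $V_s=K$ elsewhere. As $K\to\infty$, the load tends to the decay rate of the probability that a Poisson process of rate $\mu$ stays in this moving window.

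For $\mu=1$, this rate tends to zero as $w\to\infty$, by the invariance principle. For $\mu=2$, survival until time $t$ requires at most $t+w$ jumps, so the rate is at least $1-\ln2$. The ratio $\Lambda(2)/\Lambda(1)$ is therefore unbounded. With reversible mutation it is at most two.

## VI. Conclusion

For an infinite population with reversible mutation and linear selection, the dependence of the tracking error on the mutation rate obeys one law on all landscapes. The law is valid at finite horizons, and its long-run form, with speed and selection intensity included, admits a converse. Optimal rates may be numerous, but none of them is sharp. A coarse hierarchy of rates is therefore enough for nearly optimal tracking.

Three questions remain open. The first is whether a similar law holds for rank-based selection, including that of MOSES. The second is the effect of crossover. The third is the mean error of populations too small for (14) to be informative.

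## Appendix

*Lemma A.1:* Let $\psi(\theta)=\frac12\theta\sinh\theta-\cosh\theta+1$. Then $\psi\ge0$, and for all real $\theta,\xi$ and all $r>0$,
$$\xi\sinh\theta-r(\cosh\xi-1)\le r\,\psi(\theta)+\frac{\theta\sinh\theta}{2r}. \tag{15}$$
Equality holds when $r=1$ and $\xi=\theta$.

*Proof:* The case $\theta=0$ and the equality case are immediate. Let $\theta\ne0$. The function $z\mapsto\cosh\sqrt z$ is convex on $[0,\infty)$, because its power series has positive coefficients. Its tangent at $z=\theta^2$ gives
$$\cosh\xi-1+\psi(\theta)\ge\frac{\sinh\theta}{2\theta}\,\xi^2 .$$
Taking $\xi=0$ shows that $\psi\ge0$. Moreover,
$$r\big(\cosh\xi-1+\psi(\theta)\big)+\frac{\theta\sinh\theta}{2r}\ge\frac{\sinh\theta}{\theta}\Big(\frac{r\xi^2}2+\frac{\theta^2}{2r}\Big)\ge\xi\sinh\theta.\qquad\square$$

*Proof of Theorem 4.1:* Nonnegativity of $a$ is clear, and that of $b$ follows from Lemma A.1. Double sums below run over ordered pairs $x\ne y$.

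By (3), the penalties cancel in the derivative of $\rho$:
$$\pi(x)\dot\rho(x)=\frac1Z\sum_yc(x,y)\big(\alpha(y)\beta(x)-\alpha(x)\beta(y)\big)=-2\sum_yg(x,y)\sinh\theta(x,y). \tag{16}$$

Let $\beta'$ be the backward solution in (3) for the environment $(rc,V')$, and put $Z'=\langle1,\beta'_0\rangle$. Define
$$\varphi_s=\frac{\beta'_s}{\sqrt{\rho_s}},\qquad\xi_s(x,y)=\ln\frac{\varphi_s(y)}{\varphi_s(x)},\qquad F(s)=\langle\rho_s,\ln\varphi_s\rangle.$$
Since $\langle\dot\rho,1\rangle=0$,
$$\dot F=\langle\dot\rho,\ln\varphi\rangle+\langle\rho,\dot\beta'/\beta'\rangle.$$
By (16) and the antisymmetry of $\theta$, the first term is $\sum g\,\xi\sinh\theta$. The second term is
$$\langle\rho,V'\rangle+\sum r\,c(x,y)\,\rho(x)\Big(1-\frac{\beta'(y)}{\beta'(x)}\Big)=\langle\rho,V'\rangle+\sum r\big(c(x,y)\rho(x)-ge^{\xi}\big).$$
Symmetrizing the last sum in $x$ and $y$ yields
$$\dot F=\langle\rho,V'\rangle+\sum\Big[\frac r2\,c(x,y)\Big(\sqrt{\rho(x)}-\sqrt{\rho(y)}\Big)^2+g\big(\xi\sinh\theta-r(\cosh\xi-1)\big)\Big].$$
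Lemma A.1 then gives
$$\dot F\le\langle\rho,V'\rangle+\sum(a/r+br). \tag{17}$$

At the final time, $F(t)=-\frac12\langle\rho_t,\ln\rho_t\rangle$. At the initial time, Jensen's inequality gives
$$F(0)=\Big\langle\rho_0,\ln\frac{\beta'_0}{\rho_0}\Big\rangle+\tfrac12\langle\rho_0,\ln\rho_0\rangle\le\ln Z'+\tfrac12\langle\rho_0,\ln\rho_0\rangle. \tag{18}$$
Hence $-\ln Z'\le H+F(t)-F(0)$. Integrating (17) proves (8).

If $r=1$ and $V'=V$, then $\varphi=\sqrt{Z\beta/\alpha}$, so $\xi=\theta$. Also $\beta'_0/\rho_0=Z$ is constant. Both (17) and (18) are then equalities. $\square$

*Proof of Theorem 4.2:* Apply Theorem 4.1 to $(\mu c,V)$ with a constant multiplier $r$ and $V'=V$. This gives
$$R(r\mu)\le G+A/r+Br,$$
with equality at $r=1$, where $A,B\ge0$ and $G=H+\int_0^t\langle\rho_s,V_s\rangle ds\ge0$.

The function $R$ is smooth in $\mu$. Comparing derivatives at $r=1$ gives $\mu R'(\mu)=B-A$. Since $G\le G(r+1/r)/2$,
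$$R(r\mu)\le R(\mu)\,\frac{r+1/r}2+\mu R'(\mu)\,\frac{r-1/r}2. \tag{19}$$
After multiplication by $r\mu$, the right side is affine in $(r\mu)^2$, and equality holds at $r=1$. Thus $\mu R(\mu)$, as a function of $\mu^2$, lies below each of its tangents and is concave.

If $R(\mu)>0$, then $V$ does not vanish almost everywhere. Since $\rho>0$, it follows that $G>0$, and so $|B-A|<R(\mu)$. Inequalities (9) and (10) are cases of (19). $\square$

The proof of Theorem 4.3 uses two properties of envelopes.

*Lemma A.2:* A function on $(0,\infty)^{d+2}$ is an envelope if and only if, at each point, it is touched from above by an elementary function. Finite pointwise limits of envelopes are envelopes. If envelopes converge to an envelope on a dense set, they converge locally uniformly.

*Proof:* A family of elementary functions that is bounded at one point has bounded coefficients. So any such sequence has a subsequence converging everywhere to an elementary function. Applying this to a minimizing sequence at a given point proves the first assertion. Applying it to the functions that touch a convergent sequence of envelopes at a given point proves the second.

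If each parameter changes by a factor at most $\kappa\ge1$, an elementary function changes by a factor at most $\kappa^3$. The same is true of an envelope. This equicontinuity proves the third assertion. $\square$

*Proof of Theorem 4.3, i) and iii):* Take $t=T/\omega$ and use the time variable $u=\omega s$. The error equals that of the problem on $[0,T]$ with unit speed, rates $\mu_j/\omega$, and intensity $\sigma/\omega$.

Fix a reference point in parameter space. Apply Theorem 4.1 at that point, with multipliers that depend only on the type. For all parameters,
$$\frac Rt\le\frac{\omega H_T}T+C_T\sigma+\sum_j\Big(A_{j,T}\frac{\omega^2}{\mu_j}+B_{j,T}\mu_j\Big),$$
with nonnegative coefficients and with equality at the reference point. By (7), $H_T/T\to0$.

Let $T\to\infty$ along a sequence that realizes the lower limit at the reference point. The coefficients stay bounded, so they converge along a subsequence. The limit is an elementary function that is at least $\Lambda$ everywhere and equals $\Lambda$ at the reference point. Lemma A.2 now gives i).

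For iii), the map $(\mu,\sigma,\omega)\mapsto(\omega^2,\mu^2,\mu\sigma)$ is a bijection of the open orthant. In the new variables, the products of $\mu$ with elementary functions are the linear forms with nonnegative coefficients. An infimum of such forms is concave and homogeneous. Conversely, a nonnegative concave homogeneous function has a supporting linear form at each point. That form is nonnegative on the orthant, so its coefficients are nonnegative. $\square$

*Proof of Theorem 4.3, ii):* By Lemma A.2, it suffices to approximate a given envelope at finitely many points. At these points it coincides with the minimum of finitely many elementary functions $\Lambda_i$. Denote their coefficients by $A_{ij}$, $B_{ij}$, $C_i$. After an arbitrarily small increase, we may assume that all $A_{ij}$ and $B_{ij}$ are positive. The construction uses four parameters $T$, $N$, $\ell$, $K$.

*Step 1: the problem.* Let $E$ consist of $d$ blocks of $\ell$ bits, with $\ell$ even and $\pi$ uniform. Each bit of block $j$ flips at rate $2\mu_jN^2/\ell$. If block $j$ contains $k_j$ ones, put $z_j=(k_j-\ell/2)/N$. Under mutation, $z$ is a Markov chain on a subset of $N^{-1}\mathbb Z^d$. Its coordinate $z_j$ moves by $\pm1/N$ at rates
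$$\mu_jN^2\,(1\mp2Nz_j/\ell). \tag{20}$$

For each $i$, take a closed box in $\mathbb R^d$ with side lengths $w_{ij}$ and a velocity vector with coordinates $v_{ij}$, where
$$w_{ij}=\frac{\boldsymbol\pi}{\sqrt{B_{ij}}},\qquad v_{ij}=2\sqrt{A_{ij}},$$
and $\boldsymbol\pi=3.14\ldots$ The box moves with this velocity for $0\le u\le T$, returns with the opposite velocity for $T\le u\le2T$, and repeats periodically. Place the boxes so that the regions they sweep are at distance at least one from each other and from the origin.

Let $f_u=C_i$ on box $i$, $f_u=0$ at $z=0$, and $f_u=K$ elsewhere, with $K\ge\max_iC_i$. Then $\min f_u=0$ at all times.

Fix one of the parameter points. The real-time period is $\tau=2T/\omega$. By (4), the load is $-\tau^{-1}$ times the logarithm of the spectral radius of the positive matrix
$$M(z,z')=\mathrm E_z\Big[\exp\Big(-\int_0^\tau V_s\,ds\Big);\ z(\tau)=z'\Big].$$

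*Step 2: $K\to\infty$, then $\ell\to\infty$.* Take $N\ge2$. By dominated convergence, as $K\to\infty$ the matrix $M$ tends to the corresponding matrix for the chain killed outside the boxes and the origin. The killed matrix is block diagonal, with one block for each box and one for the origin. It is supported on a finite set that does not depend on $\ell$, once $\ell$ is large.

As $\ell\to\infty$, the rates (20) tend to $\mu_jN^2$ on this set. The coordinates become independent symmetric walks. The spectral radius is continuous in the entries, so the load tends to
$$\min\Big\{2N^2\sum_j\mu_j,\ \ \min_i\Big(C_i\sigma-\frac1\tau\sum_j\ln s_{ij}\Big)\Big\}. \tag{21}$$
The first term comes from the origin. The number $s_{ij}$ is the spectral radius, over one period, of the $j$th walk killed outside the $j$th side of box $i$.

*Step 3: $N\to\infty$.* Fix $i,j$ and omit them from the notation. The radius $s$ is at most the largest row sum, that is, the largest probability of staying in the moving interval for one period. It is at least the smallest probability, over starting points in the middle half of the interval, of staying in the interval and ending in its middle half.

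By Donsker's theorem, applied along convergent sequences of starting points, these probabilities are controlled in the limit by those of a Brownian motion $W$ with generator $\mu\,d^2/dz^2$.

Let $\zeta_s$ be the center of the interval, so that $\dot\zeta_s=\pm\omega v$. By the Cameron–Martin formula, the law of $Y=W-\zeta$ has the density
$$\exp\Big(-\frac1{2\mu}\int_0^\tau\dot\zeta_s\,dY_s-\frac{\omega^2v^2\tau}{4\mu}\Big)$$
with respect to driftless Brownian motion. On paths confined to $[-w/2,w/2]$, the stochastic integral is the sum of two terms, each bounded in absolute value by $\omega vw$.

For driftless motion and large $\tau$, the sine expansion shows that both the upper and the lower confinement probabilities lie within constant factors of $\exp(-\mu\boldsymbol\pi^2\tau/w^2)$. Hence every limit point of $-\ln s$, as $N\to\infty$, equals
$$\tau\Big(\frac{\omega^2v^2}{4\mu}+\frac{\mu\boldsymbol\pi^2}{w^2}\Big)+O(1)=\tau\Big(A\frac{\omega^2}\mu+B\mu\Big)+O(1),$$
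where $O(1)$ is bounded independently of $T$.

*Step 4: $T\to\infty$.* The first term of (21) tends to infinity with $N$. So every limit point of (21) is $\min_i\Lambda_i+O(1/T)$. Choose $T$, then $N$, then $\ell$, and finally $K$ sufficiently large. This gives any required accuracy at the finitely many parameter points. $\square$

*Proof of Theorem 4.4:* Apply Theorem 4.1 to the environment defined by $\nu$. Consider one interval of constancy of $\nu$ and one type of edge. The corresponding rate lies between two consecutive grid values. They are obtained with multipliers $e^{-x}$ and $e^{y}$, where $x,y\ge0$ and $x+y=h$.

Choose the multiplier $r=e^y$ with probability $\sinh x/(\sinh x+\sinh y)$, and $r=e^{-x}$ otherwise. Then
$$\mathrm E\,r=\mathrm E\,r^{-1}=\frac{\sinh h}{\sinh x+\sinh y}=\frac{\cosh(h/2)}{\cosh((x-y)/2)}\le\cosh(h/2).$$
Do this for each interval and each type. All terms of (8) are nonnegative, and their sum at $r=1$ is $R[\nu]$. So the expected right side of (8) is at most $\cosh(h/2)R[\nu]$. Some schedule $\nu'$ with values in $\Gamma$ and at most $k$ changes therefore satisfies
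$$R[\nu']\le\cosh(h/2)\,R[\nu].$$

The label of a single mutating individual evolves autonomously. It follows $\nu'$ with probability at least $m^{-d}(\gamma m^{-d})^k(1-\gamma)^t$. Given this event, the individual mutates according to $\nu'$. By (4),
$$e^{-R^\Gamma}\ge m^{-d}(\gamma m^{-d})^k(1-\gamma)^t\,e^{-R[\nu']},$$
which proves (12). $\square$

*Proof of Theorem 4.5:* The state of an individual includes its label, if it has one. Let $\beta_s$ be the conditional expectation of $\exp(-\int_s^tV_u(X_u)du)$ given the state at time $s$.

For a function $\varphi$ of the state, selection contributes to the drift of $m_s(\varphi)$ the amount
$$\frac1{n^2}\sum_{i,j}\big(V(x_i)-V(x_j)\big)^+\big(\varphi(x_j)-\varphi(x_i)\big)=m_s(V)\,m_s(\varphi)-m_s(V\varphi).$$
Mutation contributes $m_s(L_s\varphi)$. It follows that
$$M_s=\exp\Big(-\int_0^sm_u(V_u)\,du\Big)\,m_s(\beta_s)$$
is a martingale between integer times. The redrawing of labels preserves its conditional mean. So does the initial sampling, if we set $M_{0-}=e^{-R}$. Since $M_t=e^{-R^{(n)}}$, the equality in (13) follows. Jensen's inequality gives the inequality.

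Now assume that the graph is connected and that $V\le\Delta$. Over any interval of length two, a single individual passes between any two states with probability at least some $\kappa>0$. This constant depends only on the weighted graph, $\pi$, $\mu_\pm$, $\Gamma$, and $\gamma$. For $s\le t-2$,
$$\min\beta_s\ge\kappa e^{-2\Delta}\max\beta_{s+2}\ge\kappa e^{-2\Delta}\max\beta_s.$$
For $s>t-2$, we have $e^{-2\Delta}\le\beta_s\le1$. Thus $\max\beta_s/\min\beta_s\le K_0:=e^{2\Delta}/\kappa$ at all times.

Let $\delta$ denote the relative size of a jump of $M$. The process $M$ has finite variation and is bounded away from zero and infinity, so $\int dM/M_-$ is a martingale. Therefore
$$\mathrm E\,R^{(n)}-R=\mathrm E\sum_{\text{jumps}}\big(\delta-\ln(1+\delta)\big).$$
At every jump, $1+\delta\ge1/K_0$. Hence $\delta-\ln(1+\delta)\le\delta^2/(1+\delta)\le K_0\delta^2$.

A mutation or a selection changes one individual, so $|\delta|\le K_0/n$. These events occur at total rate at most $n(q+\Delta)$, where $q$ bounds the total mutation rate of an individual.

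There are at most $1+t$ other jumps, namely the initial sampling and the redrawings. In each of them the individuals are sampled independently, so the conditional mean of $\delta^2$ is at most $K_0^2/n$. Altogether,
$$\mathrm E\,R^{(n)}-R\le K_0^3\,\big(1+t+t(q+\Delta)\big)/n.\qquad\square$$

## References

[1] L. Altenberg, "Resolvent positive linear operators exhibit the reduction phenomenon," *Proc. Nat. Acad. Sci. USA*, vol. 109, pp. 3705–3710, 2012.

[2] H. Berestycki, O. Diekmann, C. J. Nagelkerke, and P. A. Zegeling, "Can a species keep pace with a shifting climate?" *Bull. Math. Biol.*, vol. 71, pp. 399–429, 2009.

[3] R. Bürger and M. Lynch, "Evolution and extinction in a changing environment: A quantitative-genetic analysis," *Evolution*, vol. 49, pp. 151–163, 1995.

[4] G. Conforti and L. Tamanini, "A formula for the time derivative of the entropic cost and applications," *J. Funct. Anal.*, vol. 280, 2021.

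[5] J. F. Crow and M. Kimura, *An Introduction to Population Genetics Theory*. New York: Harper & Row, 1970.

[6] D.-C. Dang, T. Jansen, and P. K. Lehre, "Populations can be essential in tracking dynamic optima," *Algorithmica*, vol. 78, pp. 660–680, 2017.

[7] P. Del Moral and L. Miclo, "A Moran particle system approximation of Feynman–Kac formulae," *Stochastic Process. Appl.*, vol. 86, pp. 193–216, 2000.

[8] O. François, "An evolutionary strategy for global minimization and its Markov chain analysis," *IEEE Trans. Evol. Comput.*, vol. 2, pp. 77–90, 1998.

[9] M. Herbster and M. K. Warmuth, "Tracking the best expert," *Mach. Learn.*, vol. 32, pp. 151–178, 1998.

[10] J. Hermisson, O. Redner, H. Wagner, and E. Baake, "Mutation–selection balance: Ancestry, load, and maximum principle," *Theor. Popul. Biol.*, vol. 62, pp. 9–46, 2002.

[11] V. Hutson, K. Mischaikow, and P. Poláčik, "The evolution of dispersal rates in a heterogeneous time-periodic environment," *J. Math. Biol.*, vol. 43, pp. 501–533, 2001.

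[12] K. Ishii, H. Matsuda, Y. Iwasa, and A. Sasaki, "Evolutionarily stable mutation rate in a periodically changing environment," *Genetics*, vol. 121, pp. 163–174, 1989.

[13] S. Karlin, "Classifications of selection-migration structures and conditions for a protected polymorphism," *Evol. Biol.*, vol. 14, pp. 61–204, 1982.

[14] G. Katriel, "Dispersal-induced growth in a time-periodic environment," *J. Math. Biol.*, vol. 85, 2022.

[15] M. Kimura, "On the evolutionary adjustment of spontaneous mutation rates," *Genet. Res.*, vol. 9, pp. 23–34, 1967.

[16] S. Liu and Y. Lou, "Classifying the level set of principal eigenvalue for time-periodic parabolic operators and applications," *J. Funct. Anal.*, vol. 282, 2022.

[17] S. Liu, Y. Lou, R. Peng, and M. Zhou, "Monotonicity of the principal eigenvalue for a linear time-periodic parabolic operator," *Proc. Amer. Math. Soc.*, vol. 147, pp. 5291–5302, 2019.

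[18] S. Liu, Y. Lou, and P. Song, "A new monotonicity for principal eigenvalues with applications to time-periodic patch models," *SIAM J. Appl. Math.*, vol. 82, pp. 576–601, 2022.

[19] M. Nilsson and N. Snoad, "Optimal mutation rates in dynamic environments," arXiv:physics/0004042, 2000.

[20] C. Ronnewinkel, C. O. Wilke, and T. Martinetz, "Genetic algorithms in time-dependent environments," arXiv:physics/9911006, 1999.

[21] L. Roques, F. Patout, O. Bonnefon, and G. Martin, "Adaptation in general temporally changing environments," arXiv:2002.09542, 2020.

[22] M. Sağlam, "Near log-convexity of measured heat in (discrete) time and consequences," arXiv:1808.06717, 2018.

[23] A. Mielke, M. A. Peletier, and D. R. M. Renger, "On the relation between gradient flows and the large-deviation principle, with applications to Markov chains and diffusion," *Potential Anal.*, vol. 41, pp. 1293–1327, 2014.

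[24] T. R. Gingrich, J. M. Horowitz, N. Perunov, and J. L. England, "Dissipation bounds all steady-state current fluctuations," *Phys. Rev. Lett.*, vol. 116, 120601, 2016.
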